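\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nr}[1]{\lVert#1\rVert_{\mathcal H_\rho}}
\newcommand{\Det}[1]{\operatorname{det}_{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}

\title{The spurious factor in the Nystr\"om--Clenshaw--Curtis evaluation of operator determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be an integral operator on $[-1,1]$ whose kernel equals $k_1$ below the diagonal and $k_2$ above it, with $k_1$ and $k_2$ analytic on the whole closed square. Let $K_N$ be its Nystr\"om--Clenshaw--Curtis matrix on $N$ Chebyshev nodes. We show that for bounded $z$, up to an exponentially small error, $\det(I+zK_N)$ is the suitably normalised Fredholm determinant of $K$ times an explicit factor. Dividing by this factor gives exponential convergence. For a continuous kernel and $z=O(N)$, the factor is asymptotically another Fredholm determinant, $\Det2(I-zG/N)$, where $G$ has the kernel $(k_1-k_2)/(x-y)$ with respect to a semicircle weight. Hence each nonzero eigenvalue $\mu$ of $G$ produces a spurious eigenvalue of $K_N$ near $-\mu/N$. If the kernel is also Hermitian and $k_1\ne k_2$, the uncorrected determinant converges with order exactly two at every $z\neq0$ where its limit is nonzero, however many derivatives the kernel has. For discontinuous kernels we give a Szeg\H{o}-type formula for the factor when $z/N$ is small.
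\end{abstract}

\section{Introduction}
Let $K$ be the integral operator on $L^2(-1,1)$ given by
\begin{equation}\label{eq:K}
Ku(x)=\int_{-1}^xk_1(x,y)u(y)\dd y+\int_x^1k_2(x,y)u(y)\dd y,
\end{equation}
where $k_1$ and $k_2$ are analytic on the closed square $[-1,1]^2$. We write $k$ for the kernel of $K$. Green's functions of ordinary differential operators with analytic coefficients are of this type. We are interested in the numerical evaluation of the Fredholm determinant $d(z)$ and of the $p$-modified determinants $d_p(z)=\Det p(I+zK)$.

Bornemann \cite{B} proved that the determinant of the Nystr\"om matrix converges exponentially when $k$ itself is analytic, and that the error is $O(N^{-n})$ for $N$ Gauss--Legendre nodes when $k\in C^{n-1,1}$. Gallo, Zweck and Latushkin \cite{GZL} obtained algebraic error bounds for matrix-valued kernels and the composite Simpson rule. These methods ignore the singularity on the diagonal. The Nystr\"om--Clenshaw--Curtis (NCC) method of Kang, Koltracht and Rawitscher \cite{KKR} treats the two integrals in \eqref{eq:K} separately, and it solves equations of the second kind with spectral accuracy. A related construction is due to Driscoll \cite{D}.

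Karambal \cite{Ka} applied the NCC method to determinants. In Example~2 of \cite{Ka} it converges only with order two at a regular point, while Remark~3.6 there anticipates faster convergence at the zeros of $d$. This suggested that the numerical determinant behaves like an interpolant of $d$ with the zeros as nodes. For a boundary integral operator, exponential smallness of the numerical determinant at the exact zeros was later proved by Zhao and Barnett \cite{ZB}.

We ask what the NCC determinant computes \emph{between} the zeros. Let $V$ be the Volterra operator with kernel $k_1-k_2$, and let $K_N$ and $V_N$ be the NCC matrices of $K$ and $V$. The operator $V$ has no nonzero eigenvalue, but $V_N$ in general does. Theorem~\ref{thm:factor} shows that, for bounded $z$ and in a disc growing with $N$,
\[
\det(I+zK_N)=d(z)\det(I+zV_N)+O(e^{-cN}).
\]
For discontinuous $k$ this requires the normalisation \eqref{eq:d} of $d$. One further $N\times N$ determinant, with no further kernel evaluations, therefore gives exponential convergence at all bounded $z$.

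Our main result, Theorem~\ref{thm:G}, identifies the factor for continuous $k$. For bounded $\zeta$,
\[
\det(I+N\zeta V_N)=\Det2(I-\zeta G)+O(N^{-1}),
\]
where
\begin{equation}\label{eq:G}
Gu(x)=\frac1\pi\int_{-1}^1\frac{k_1(x,y)-k_2(x,y)}{x-y}\,u(y)\sqrt{1-y^2}\dd y .
\end{equation}
So the relative error of the numerical determinant is governed by the determinant of a second integral operator. This operator involves the values of $k_1$ and $k_2$ far from the diagonal. For that reason, additional smoothness of a Hermitian kernel across the diagonal does not raise the order, and the NCC determinant can converge more slowly than the plain Nystr\"om determinant. The eigenvalues of $G$ also appear, multiplied by $-1/N$, as spurious eigenvalues of $K_N$. Theorem~\ref{thm:jump} treats discontinuous kernels, for which the leading term is local. To our knowledge, neither the factorisation nor the operator $G$ has appeared before.

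Three of the ideas we use are known. Factoring a Volterra operator out of a Fredholm determinant is the basis of the theory of semi-separable kernels; see Gohberg, Goldberg and Kaashoek \cite[Chap.~IX]{GGK} and Gesztesy and Makarov \cite{GM}. The almost banded form of multiplication and Volterra operators in the Chebyshev basis underlies fast spectral methods \cite{OT,CX}. Lemma~\ref{lem:trace} is a trace computation in the manner of Kac, Murdock and Szeg\H{o} \cite{KMS}. We do not use the convergence theorems of \cite{Ka}.

Section~2 collects the facts about determinants that we need. Section~3 contains the theorems and their proofs. In Section~4 we apply them to the first three examples of \cite{Ka} and to some smoother kernels.

\section{The $p$-modified Fredholm determinants}
We write $\cJ_p$ for the Schatten--von Neumann classes, $\norm{\cdot}_p$ for their norms, $\norm{\cdot}$ for the operator norm, and $s_n(A)$ for the singular values of $A$. If $A\in\cJ_p$ has the eigenvalues $\lambda_n$, counted with algebraic multiplicity, then
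\[
\Det p(I+A)=\prod_n\Bigl[(1+\lambda_n)\exp\sum_{m=1}^{p-1}\frac{(-\lambda_n)^m}{m}\Bigr],\qquad \det=\Det1 .
\]
The following facts can be found in \cite[Chaps.~1, 3 and 9]{S}. For $A\in\cJ_1$ we have $\tr A=\sum\lambda_n$ and $\abs{\det(I+A)}\le\prod(1+s_n(A))$. The function $A\mapsto\Det p(I+A)$ is Lipschitz on bounded subsets of $\cJ_p$. If $\norm A\le\frac12$, then
\begin{equation}\label{eq:log}
\log\Det p(I+A)=\sum_{m\ge p}\frac{(-1)^{m-1}}m\tr A^m,\qquad
\abs{\log\Det2(I+A)}\le\norm A_2^2 .
\end{equation}

If $A\in\cJ_2$, $B\in\cJ_1$ and $I+A$ is invertible, then
\begin{equation}\label{eq:mult}
\Det2(I+A+B)=\Det2(I+A)\,\det\bigl(I+(I+A)^{-1}B\bigr)\,e^{-\tr B}.
\end{equation}
This is clear for matrices and follows in general by continuity.

For $N\times N$ matrices we shall use the bound
\begin{equation}\label{eq:pert}
\abs{\det(I+A+E)-\det(I+A)}\le\bigl(e^{\norm E_1}-1\bigr)\prod_{n=1}^N\bigl(1+s_n(A)\bigr).
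\end{equation}
To prove it, multiply on both sides by unitary matrices so that $I+A$ becomes diagonal, with entries $s_n(I+A)\le1+s_n(A)$. Then expand in the principal minors of the transformed matrix $E$. The moduli of the minors of order $n$ sum to at most $\norm{\wedge^nE}_1\le\norm E_1^n/n!$.

\section{Convergence analysis}
For $\sigma>1$ let $\mathcal E_\sigma$ be the closed region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $\sigma$. We assume the following throughout.

\begin{hyp}\label{hyp}
For some $\sigma>1$, the functions $k_1$ and $k_2$ are holomorphic in a neighbourhood of $\mathcal E_\sigma\times\mathcal E_\sigma$.
\end{hyp}

Put $j=k_1-k_2$ and $a(x)=j(x,x)$. The kernel $k$ is continuous exactly when $a\equiv0$. We set $\nu=2$ in that case and $\nu=1$ otherwise. We have $K=V+S$, where
\[
Vu(x)=\int_{-1}^xj(x,y)u(y)\dd y,\qquad Su(x)=\int_{-1}^1k_2(x,y)u(y)\dd y .
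\]
For $p\ge2$ let $d_p(z)=\Det p(I+zK)$, and define
\begin{equation}\label{eq:d}
d(z)=d_2(z)\exp\Bigl(z\int_{-1}^1k_2(x,x)\dd x\Bigr).
\end{equation}
For continuous $k$ this is the usual Fredholm determinant.

\medskip\noindent\emph{The discretisation.}
Let $T_n$ be the Chebyshev polynomials, and write $u=\sum u_nT_n$. The $N$ nodes $x_l$ are either the zeros of $T_N$ or the extreme points of $T_{N-1}$ in $[-1,1]$. Let $\cP_N$ be the space of polynomials of degree less than $N$, and let $\cI_N$ be interpolation onto $\cP_N$. The left and right integration operators on $\cP_N$ are
\[
L_Nu=\cI_N\int_{-1}^xu+\alpha_Nu_{N-1},\qquad L_N'u=\cI_N\int_x^1u+\beta_Nu_{N-1},
\]
where $\alpha_N,\beta_N$ are any numbers of modulus at most one. The choice $\alpha_N=\beta_N=0$ integrates the interpolant exactly. The matrices of \cite{KKR} use the zeros of $T_N$ and discard the top coefficient of the antiderivative. This corresponds to $\alpha_N=(-1)^N/(2N)$ and $\beta_N=-1/(2N)$.

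Identifying a polynomial with its values at the nodes, we define
\[
(K_N)_{il}=k_1(x_i,x_l)(L_N)_{il}+k_2(x_i,x_l)(L_N')_{il},\qquad
(V_N)_{il}=j(x_i,x_l)(L_N)_{il},
\]
and $S_N=K_N-V_N$. We put
\[
d_N(z)=\det(I+zK_N),\qquad v_N(z)=\det(I+zV_N),
\]
and write $d_{Np}$ and $v_{Np}$ for the corresponding $p$-modified determinants.

\medskip\noindent\emph{Spaces and notation.}
Fix $\rho\in(1,\sigma)$. From now on $N$ is sufficiently large, and $C,c$ are positive constants independent of $N$ and of all summation indices. Let $\cH$ and $\cH_\rho$ be the Hilbert spaces with the norms
\[
\norm u^2=\sum\abs{u_n}^2,\qquad \nr u^2=\sum\rho^{2n}\abs{u_n}^2 .
\]
Thus $\cH$ is $L^2$ with the Chebyshev weight, up to an equivalent norm, and $\cH_\rho\subset C[-1,1]$. Unless we say otherwise, operators act on $\cH$ or on its subspace $\cP_N$. The operators $K$ and $V$ map $L^1$ into $C[-1,1]$, so their nonzero eigenvalues and multiplicities are the same on $\cH$ as on $L^2(-1,1)$. In particular $\Det2(I+zV)=1$.

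Let $\Pi_N$ be the orthogonal projection onto $\cP_N$, and put
\[
M=\lfloor N/2\rfloor,\qquad P=\Pi_M,\qquad Q=I-P,\qquad \Lambda T_n=(n+1)T_n .
\]
Let $Ju=\int_{-1}^xu$, let $Wu$ be the constant function $\int_{-1}^1u$, and let $W_N=L_N+L_N'$. Recall that
\begin{equation}\label{eq:J}
JT_n=\frac{T_{n+1}}{2(n+1)}-\frac{T_{n-1}}{2(n-1)}+\frac{(-1)^{n+1}}{n^2-1}T_0,\qquad n\ge2 .
\end{equation}

Let $X_m$ be multiplication by $T_m$, and let $X_m^N=\cI_NX_m$ on $\cP_N$. Then $X_m^N\cI_N=\cI_NX_m$. We have $2T_mT_n=T_{n+m}+T_{\abs{n-m}}$. Moreover $\cI_NT_n$ is $0$ or $\pm T_{n'}$, where $n'\le n$ is obtained by folding $n$ at the multiples of $N$ (zeros) or of $N-1$ (extreme points). Each resulting map on indices is at most two-to-one and raises the index by at most $m$. Hence, for $t=0,1,2$,
\begin{equation}\label{eq:X}
\norm{\Lambda^tX_m\Lambda^{-t}},\ \norm{\Lambda^tX^N_m\Lambda^{-t}}\le2(m+1)^t,\qquad
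\nr{\Lambda^tX_m\Lambda^{-t}}\le2(m+1)^t\rho^m .
\end{equation}

A function $f$ holomorphic near $\mathcal E_\sigma\times\mathcal E_\sigma$ has an expansion $\sum f_{mn}T_m(x)T_n(y)$ with $\abs{f_{mn}}\le C\sigma^{-m-n}$, by \cite[Theorem~8.1]{T} in each variable. For an operator $A$ on $\cH$ or $\cH_\rho$ we define
\[
f\circ A=\sum_{m,n\ge0}f_{mn}X_mAX_n .
\]
For an operator on $\cP_N$ we use $X_m^N$ and $X_n^N$ instead. This operation multiplies the kernel, or the nodal matrix, of $A$ pointwise by $f$. Therefore
\[
V=j\circ J,\qquad S=k_2\circ W,\qquad V_N=j\circ L_N,\qquad S_N=k_2\circ W_N .
\]
By \eqref{eq:X}, on each of the three spaces,
\begin{equation}\label{eq:schur}
\norm{\Lambda^t(f\circ A)}\le C\norm{\Lambda^tA}\quad(t=0,1,2),\qquad \norm{f\circ A}_1\le C\norm A_1 .
\end{equation}
In particular $S\in\cJ_1$, and summing the series gives $\tr S=\int_{-1}^1k_2(x,x)\dd x$.

\begin{lem}\label{lem:basic}
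\begin{itemize}
\item[(a)] The operators $\Lambda V$ and $\Lambda^2S$ are bounded on $\cH$ and on $\cH_\rho$, and $\norm{\Lambda V_N}+\norm{\Lambda^2S_N}\le C$.
\item[(b)] For $A\in\{K,V\}$ and $u\in\cH_\rho$,
\[
\norm{(A_N\cI_N-\cI_NA)u}+\norm{(\cI_N-\Pi_N)u}\le C\rho^{-N}\nr u .
\]
\item[(c)] $\norm{QS}_1+\norm{QS_N}_1\le C\sigma^{-M}$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{eq:J}, the matrices of $\Lambda J$ and $\Lambda^2J\Lambda^{-1}$ consist of three bounded diagonals and one square summable row. So they are bounded on both spaces. The operators $W$ and $W_N$ are uniformly bounded and map into the constants. Also $\norm{\Lambda^t\cI_N\Lambda^{-t}}\le2$ on $\cP_{N+2}$, whence $\norm{\Lambda L_N}\le C$. Now (a) follows from \eqref{eq:schur}.

Each of $L_N\cI_N-\cI_NJ$, $W_N\cI_N-W$ and $\cI_N-\Pi_N$ annihilates $T_n$ for $n\le N-2$, and maps every other $T_n$ to a polynomial of norm at most $C$. Each therefore has norm at most $C\rho^{-N}$ from $\cH_\rho$ to $\cH$. Since
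\[
V_N\cI_N-\cI_NV=\sum j_{mn}X_m^N(L_N\cI_N-\cI_NJ)X_n,
\]
and likewise for $S$, part (b) follows from \eqref{eq:X}.

Finally, $X_mWX_n$ and $X_m^NW_NX_n^N$ have rank at most one, and $Q$ annihilates them if $m<M$. This gives (c).
\end{proof}

When $k$ is continuous, $q(x,y)=j(x,y)/(x-y)$ is holomorphic near $\mathcal E_\sigma\times\mathcal E_\sigma$. The operator \eqref{eq:G} is then $Gu=\int q(\cdot,y)u(y)\dd\omega(y)$, where
\[
\mathrm d\omega(y)=\pi^{-1}\sqrt{1-y^2}\dd y .
\]
We regard $G$ as an operator on $L^2(\omega)$, and put
\[
g(\zeta)=\Det2(I-\zeta G).
\]
The next lemma shows where $G$ comes from. The discrete form of the identity $xJ-Jx=J^2$ fails in the highest Chebyshev mode, by a rank one term of size $1/N$.

\begin{lem}\label{lem:comm}
Suppose that $k$ is continuous. Then $\Lambda^2V$ is bounded on $\cH$ and on $\cH_\rho$. Moreover
\[
V_N=-N^{-1}G_N+B_N,
\]
where $\norm{\Lambda^2B_N}\le C$, $s_n(G_N)\le C\sigma^{-n}$, $\norm{PG_N}_1\le C\sigma^{-M}$, and
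\begin{equation}\label{eq:GN}
\Det2(I-\zeta G_N)=g(\zeta)+O(\rho^{-N})
\end{equation}
uniformly for bounded $\zeta$.
\end{lem}
\begin{proof}
The operator $J^2$ has the kernel $(x-y)_+$, so $V=q\circ J^2$. As $\Lambda^2J^2=(\Lambda^2J\Lambda^{-1})(\Lambda J)$ is bounded on both spaces, so is $\Lambda^2V$.

Let $X=X_1^N$. Comparing nodal entries gives $V_N=q\circ[X,L_N]$. For $u\in\cP_N$ we have $xu=Xu+\frac12u_{N-1}\psi_N$, where $\psi_N=T_N-\cI_NT_N$. Hence
\[
[X,\cI_NJ]u=\cI_NJ^2u+\tfrac12u_{N-1}\,\cI_NJ\psi_N .
\]
For the zeros, $\psi_N=T_N$ and $\cI_NT_{N+1}=-T_{N-1}$. For the extreme points, $\psi_N=T_N-T_{N-2}$ and $\cI_NT_{N+1}=T_{N-3}$. In both cases \eqref{eq:J} gives
\[
\norm{\cI_NJ\psi_N+N^{-1}\chi_N}\le CN^{-2},\qquad
\chi_N=\begin{cases}T_{N-1}&\text{(zeros)},\\ T_{N-1}-T_{N-3}&\text{(extreme points)}.\end{cases}
\]
The term of $L_N$ containing $\alpha_N$ contributes to $[X,L_N]$ a uniformly bounded operator with range in $\cP_2$. Define $\Omega u=\frac12u_{N-1}\chi_N$. We have shown that $[X,L_N]=-N^{-1}\Omega+B_N^0$ with $\norm{\Lambda^2B_N^0}\le C$. Put
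\[
G_N=q\circ\Omega,\qquad B_N=q\circ B_N^0 .
\]
The bound on $B_N$ follows from \eqref{eq:schur}. Summing first over $n$, we may write $G_N$ as a sum over $m$ of operators of norm at most $C\sigma^{-m}$, the $m$th having its range in the span of $X_m^N\chi_N$. Since $PX_m^N\chi_N=0$ for $m\le N-3-M$, the bounds on $s_n(G_N)$ and $PG_N$ follow.

Write $u_{N-1}=\sum_lb_lu(x_l)$ for $u\in\cP_N$. The nodal matrix of $G_N$ has the entries $\frac12\chi_N(x_i)q(x_i,x_l)b_l$. It therefore has the same eigenvalues as the matrix with entries $q(x_i,x_l)\omega_l$, where $\omega_l=\frac12\chi_N(x_l)b_l$.

For the zeros, $b_l=2T_{N-1}(x_l)/N$ and $T_{N-1}(x_l)^2=1-x_l^2$, so $\omega_l=(1-x_l^2)/N$. For the extreme points $x_l=\cos(l\pi/(N-1))$, we have $\chi_N(x_l)=2(-1)^l(1-x_l^2)$, and $b_l=(-1)^l/(N-1)$ at the interior nodes. So $\omega_l=(1-x_l^2)/(N-1)$.

In both cases $\sum\omega_lu(x_l)$ is a quadrature rule for $\int u\dd\omega$ which has nonnegative weights and is exact up to degree $2N-5$. Regard the rule and the integral as rank one operators $\widetilde W_N$ and $\widetilde W$ on $\cH_\rho$, with values in the constants. They differ by $O(\rho^{-N})$ in norm. By \eqref{eq:schur}, $q\circ\widetilde W_N$ and $q\circ\widetilde W$ differ by $O(\rho^{-N})$ in $\cJ_1(\cH_\rho)$. The first has the nonzero eigenvalues of $G_N$. The second has those of $G$, because $G$ maps $L^2(\omega)$ into $\cH_\rho$. This proves \eqref{eq:GN}.
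\end{proof}

Lemmas~\ref{lem:basic} and \ref{lem:comm} show that, for $A\in\{K,V\}$,
\begin{equation}\label{eq:sn}
\Lambda^\nu A\ \text{ is bounded on $\cH$ and on $\cH_\rho$},\qquad s_n(A_N)\le Cn^{-\nu}.
\end{equation}

The next lemma is needed only for discontinuous kernels. Put $\tau(\theta)=\mathrm i\,a(\cos\theta)\sin\theta$, and let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$.

\begin{lem}\label{lem:trace}
We have $\abs{\tr PV}\le C$ and, for all $m\ge2$,
\[
\Bigl|\tr(QV_N)^m-\tr(QV)^m+\frac{\langle\tau^m\rangle}{(m-1)N^{m-1}}\Bigr|\le\Bigl(\frac CN\Bigr)^m .
\]
\end{lem}
\begin{proof}
Identify $T_s$ with the unit vector $e_s$ of $\ell^2(\mathbb Z)$, so that $Q$ is the projection onto the indices $s\ge M$. Let $Ze_s=e_{s+1}$, and put
\[
Z_m=\tfrac12(Z^m+Z^{-m}),\qquad Z'=\tfrac12(Z-Z^{-1}),\qquad De_s=e_s/\max(s,M).
\]
By \eqref{eq:J}, on the vectors $e_s$ with $s>M+m+n$, the operators $QX_mJX_nQ$ and $QZ_mDZ'Z_nQ$ differ only by multiples of $QT_m$. Their difference thus has rank at most $m+n+2$. Both have norm at most $C(m+1)/N$, by \eqref{eq:X}.

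For a diagonal operator $D'$, the norm $\norm{[D',Z^l]}_1$ is at most $\abs l$ times the total variation of its diagonal. In particular $\norm{[D,Z_m]}_1\le m/M$. Multiplying by $j_{mn}$ and summing, we obtain
\begin{equation}\label{eq:toep}
\norm{QVQ-QDFQ}_1\le C/N,\qquad F=\sum j_{mn}Z_mZ'Z_n .
\end{equation}
Here $F$ is the Laurent operator with symbol $\tau$. Its diagonal vanishes because $\tau$ is odd. Hence the diagonal entries of $V$ are absolutely summable, and $\abs{\tr PV}\le C$.

Next let $Q_N=\Pi_NQ$. The operators $QX_m^NL_NX_n^NQ$ and $Q_NX_mJX_nQ_N$ on $\cP_N$ agree on $T_s$ for $s\le N-m-n-2$. Both have norm at most $C(m+1)/N$. Summing as before and using \eqref{eq:toep} gives
\[
\norm{QV_NQ-Q_NDFQ_N}_1\le C/N .
\]

Let $D'$ be $QD$ or $Q_ND$. Its norm and the total variation of its diagonal are $O(1/N)$, so $\norm{[D',F]}_1\le C/N$. The operators $QV$ and $QV_N$ also have norm $O(1/N)$. Therefore $\tr(QV)^m$ and $\tr(QV_N)^m$ equal the respective traces $\tr(D'F)^m$, up to errors $m(C/N)^m$. Commuting the factors changes $\tr(D'F)^m$ into
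\[
\tr(D'^mF^m)=\langle\tau^m\rangle\tr D'^m,
\]
with an error of at most $m^2(C/N)^m$. The two values of $\tr D'^m$ differ by $\sum_{s\ge N}s^{-m}$, and this sum lies within $N^{-m}$ of $N^{1-m}/(m-1)$.
\end{proof}

We now separate the low modes from the high ones, for $\abs z\le\delta N^\nu$ with $\delta$ small. Call a quantity \emph{moderate} if it is $O(e^{\epsilon(\delta)N})$ uniformly in this disc, where $\epsilon(\delta)\to0$ as $\delta\to0$. Call it \emph{negligible} if it is $\rho^{-N/2}$ times a moderate quantity. Sums and products of moderate quantities are moderate. So are powers of $N$, and so is
\begin{equation}\label{eq:prod}
\prod_{n=1}^N\bigl(1+C\abs zn^{-\nu}\bigr)\le\exp\Bigl(N\int_0^1\log(1+C\delta t^{-\nu})\dd t\Bigr).
\end{equation}
Only finitely many negligible quantities occur below, and we take $\delta$ so small that all of them are $O(e^{-cN})$. By \eqref{eq:sn} we may also assume that $\norm{zQA}\le\frac12$ on both $\cH$ and $\cH_\rho$, for $A\in\{K,V\}$. Define
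\[
\Delta_A(z)=\frac{\Det2(I+zA)\,e^{z\tr PA}}{\Det2(I+zQA)},\qquad \Theta_A(z)=\det(I+zQA_N).
\]

\begin{lem}\label{lem:red}
Let $A\in\{K,V\}$ and $\abs z\le\delta N^\nu$. Then $\Delta_A$, $\Theta_A$ and $1/\Delta_V$ are moderate, and
\begin{equation}\label{eq:red}
\det(I+zA_N)=\Delta_A\Theta_A+\text{negligible}.
\end{equation}
Moreover $\tr V_N=O(1)$, with $\tr V_N=0$ if $k$ is continuous, and
\begin{equation}\label{eq:high}
v_{N2}(z)=\frac{\Det2(I+zQV_N)}{\Det2(I+zQV)}+\text{negligible}.
\end{equation}
\end{lem}
\begin{proof}
Let $Y=(I+zQA)^{-1}P$. Then $\norm Y\le2$, $\nr{Yu}\le2\rho^M\norm u$ and $PY=P$. The operator
\[
\Sigma=(I+zA)Y=P+zPAY
\]
satisfies $\Sigma=P\Sigma P$. By \eqref{eq:mult}, applied to $zQA$ and $zPA$, its determinant on $\cP_M$ is $\Delta_A$. Since $s_n(PAY)\le Cn^{-\nu}$, both $\Delta_A$ and $\Theta_A$ are moderate by \eqref{eq:sn} and \eqref{eq:prod}.

On $\cP_N$ put $U=Q+\Pi_NY$. This operator is block triangular with identity diagonal blocks, so $\det U=1$. Let
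\[
E=(I+zA_N)\Pi_NY-\Sigma=(I+zA_N)(\Pi_N-\cI_N)Y+z(A_N\cI_N-\cI_NA)Y,
\]
where we used $\cI_N\Sigma=\Sigma$. By Lemma~\ref{lem:basic}(b), $\norm E_1\le CN(1+\abs z)\rho^{M-N}$, which is negligible. From $E=EP$ and $PU=P$ we get $EU=E$, and so
\[
(I+zA_N-E)U=\Sigma+(I+zA_N)Q .
\]
The right-hand side is block triangular, with determinant $\Delta_A\Theta_A$. Now \eqref{eq:red} follows from \eqref{eq:pert} and \eqref{eq:prod}.

By \eqref{eq:log} and \eqref{eq:sn},
\[
\abs{\log\Det2(I+zQV)}\le C\abs z^2N^{1-2\nu}\le C\delta^2N .
\]
We also have $\abs{\tr PV}\le CN^{1-\nu}$. For $\nu=1$ this is in Lemma~\ref{lem:trace}. For $\nu=2$, the operator $V$ is of trace class and has no nonzero eigenvalue, so $\tr PV=-\tr QV=O(1/N)$. Hence $1/\Delta_V$ is moderate.

Lemma~\ref{lem:basic}(b), applied to $T_n$ with $n<M$, shows that $\tr PV_N-\tr PV$ is negligible. Since $\norm{QV_N}\le C/N$, it follows that $\tr V_N=O(1)$. If $k$ is continuous, the nodal matrix $V_N$ has zero diagonal. In either case $e^{-z\tr V_N}$ is moderate. Multiply \eqref{eq:red} for $A=V$ by this factor, and use
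\[
\Theta_V=\Det2(I+zQV_N)\,e^{z\tr QV_N}.
\]
This gives \eqref{eq:high}.
\end{proof}

\begin{thm}\label{thm:factor}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] For every $\rho\in(1,\sigma)$, uniformly for bounded $z$,
\[
d_N(z)=v_N(z)\,d(z)+O(\rho^{-N}).
\]
\item[(ii)] There are $c,\delta>0$ such that $d_N(z)=v_N(z)\,d(z)+O(e^{-cN})$ uniformly for $\abs z\le\delta N^2$ if $k$ is continuous, and uniformly for $\abs z\le\delta N$ otherwise.
\end{itemize}
\end{thm}
\begin{proof}
(i) On $\cH_\rho$ the operator $V$ is compact and has no nonzero eigenvalue. So $\cR=(I+zV)^{-1}$ is uniformly bounded there for bounded $z$. By \eqref{eq:mult} and \eqref{eq:d}, $d(z)=\det(I+z\cR S)$ on $\cH$. The same holds on $\cH_\rho$, because $\cR S$ maps $\cH$ into $\cH_\rho$.

Let $\widetilde S_N=k_2\circ(W_N\cI_N)$, acting on $\cH_\rho$. Then $\widetilde S_N\cI_N=\widetilde S_N$. For $u\in\cP_N$ we have $\cI_N\widetilde S_Nu=S_Nu$ and $\nr{\widetilde S_Nu}\le C\norm u$. The rank one operator $W_N\cI_N-W$ has norm $O(\rho^{-N})$ on $\cH_\rho$, so $\widetilde S_N-S=O(\rho^{-N})$ in $\cJ_1(\cH_\rho)$ by \eqref{eq:schur}. Hence
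\[
\Det{\cP_N}(I+z\cI_N\cR\widetilde S_N)=\Det{\cH_\rho}(I+z\cR\widetilde S_N)=d(z)+O(\rho^{-N}).
\]
On $\cP_N$ we have the identity
\[
(I+zV_N)(I+z\cI_N\cR\widetilde S_N)=I+zK_N+z^2(V_N\cI_N-\cI_NV)\cR\widetilde S_N .
\]
Its last term has trace norm $O(N\rho^{-N})$ by Lemma~\ref{lem:basic}(b). For bounded $z$, \eqref{eq:sn} gives $\prod(1+\abs zs_n(A_N))\le CN^C$ for $A\in\{K,V\}$. Taking determinants and using \eqref{eq:pert}, we get $d_N=v_Nd+O(N^C\rho^{-N})$. Since $\rho<\sigma$ is arbitrary, the power of $N$ may be dropped.

(ii) By Lemma~\ref{lem:basic}(c) and \eqref{eq:pert}, $\Theta_K-\Theta_V$ is negligible. By Lemma~\ref{lem:basic}(c) and \eqref{eq:mult},
\[
\Det2(I+zQK)=\Det2(I+zQV)(1+\text{negligible}).
\]
As $\tr PK=\tr PV+\tr S-\tr QS$, it follows that
\[
\Delta_K=d\,\Delta_V\,(1+\text{negligible}).
\]
In particular $d$ is moderate, because $\Delta_K$ and $1/\Delta_V$ are. Now \eqref{eq:red} shows that $d_N$, $\Delta_K\Theta_K$, $d\,\Delta_V\Theta_V$ and $d\,v_N$ differ by negligible quantities.
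\end{proof}

It remains to determine $v_N$.

\begin{thm}\label{thm:G}
Assume Hypothesis~\ref{hyp}, and suppose that $k$ is continuous. Then, uniformly for bounded $\zeta$,
\[
v_N(N\zeta)=\Det2(I-\zeta G)+O(\abs\zeta^2/N).
\]
Consequently, for every $r>0$ and uniformly for $\abs z\le rN$,
\begin{equation}\label{eq:main}
d_N(z)=d(z)\Bigl[\Det2\Bigl(I-\frac zNG\Bigr)+O\Bigl(\frac{\abs z^2}{N^3}\Bigr)\Bigr]+O(e^{-cN}).
\end{equation}
\end{thm}
\begin{proof}
Let $z=N\zeta$. Since $\tr V_N=0$, we have $v_N=v_{N2}$, and \eqref{eq:high} applies with $\nu=2$. Put $B=zQB_N$. By Lemma~\ref{lem:comm}, the operators $B$ and $zQV$ have norm $O(N^{-1})$ and Hilbert--Schmidt norm $O(N^{-1/2})$. So $\Det2(I+B)$ and $\Det2(I+zQV)$ are both $1+O(1/N)$, by \eqref{eq:log}.

We have $zQV_N=B-\zeta QG_N$. Thus \eqref{eq:mult} gives
\[
\Det2(I+zQV_N)=\Det2(I+B)\,\det\bigl(I-\zeta(I+B)^{-1}QG_N\bigr)\,e^{\zeta\tr QG_N}.
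\]
By Lemma~\ref{lem:comm}, $\norm{G_N}_1\le C$, and both $QG_N$ and $(I+B)^{-1}QG_N$ lie within $O(1/N)$ of $G_N$ in trace norm. Therefore
\[
v_N(N\zeta)=\Det2(I-\zeta G_N)+O(1/N)=g(\zeta)+O(1/N),
\]
by \eqref{eq:GN}. The difference $v_N(N\zeta)-g(\zeta)$ is entire and vanishes to second order at $\zeta=0$, so the Schwarz lemma supplies the factor $\abs\zeta^2$. Formula \eqref{eq:main} now follows from Theorem~\ref{thm:factor}(ii).
\end{proof}

\begin{thm}\label{thm:jump}
Assume Hypothesis~\ref{hyp}, and suppose that $k$ is discontinuous. Let $\varphi(t)=t\arctan t-\frac12\log(1+t^2)$. There is $\delta>0$ such that, for large $N$ and $\abs\zeta\le\delta$, we have $v_{N2}(N\zeta)\ne0$ and
\[
\log v_{N2}(N\zeta)=-\frac N\pi\int_0^\pi\varphi\bigl(\zeta\,a(\cos\theta)\sin\theta\bigr)\dd\theta+O(\abs\zeta^2).
\]
\end{thm}
\begin{proof}
Let $z=N\zeta$. For small $\delta$ we have $\norm{zQV_N}\le\frac12$, so $\abs{\log\Det2(I+zQV_N)}\le C\delta^2N$. Hence the reciprocal of the quotient in \eqref{eq:high} is moderate, and the error in \eqref{eq:high} is also a relative error $O(e^{-cN})$. In particular $v_{N2}(z)\neq0$. By \eqref{eq:log} and Lemma~\ref{lem:trace}, after decreasing $\delta$ if necessary,
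\[
\log v_{N2}(N\zeta)=N\sum_{m\ge2}\frac{(-\zeta)^m\langle\tau^m\rangle}{m(m-1)}+O(1).
\]
The terms with odd $m$ vanish, and
\[
\varphi(t)=\sum_{n\ge1}\frac{(-1)^{n-1}t^{2n}}{2n(2n-1)} .
\]
This gives the stated main term. The remainder is holomorphic and vanishes to second order at $0$, so it is $O(\abs\zeta^2)$.
\end{proof}

We can now give the rates of convergence for every $p$, with their constants.

\begin{cor}\label{cor:rates}
Assume Hypothesis~\ref{hyp}, and let $p\ge2$ and $\rho\in(1,\sigma)$. The following hold uniformly for bounded $z$.
\begin{itemize}
\item[(i)] The corrected determinants converge exponentially:
\[
\frac{d_N(z)}{v_N(z)}=d(z)+O(\rho^{-N}),\qquad \frac{d_{Np}(z)}{v_{Np}(z)}=d_p(z)+O(\rho^{-N}).
\]
In particular, $d_N$ and $d_{Np}$ are $O(\rho^{-N})$ at each zero of $d$.
\item[(ii)] If $k$ is continuous, then
\[
d_{Np}(z)-d_p(z)=-\frac{\tr G^p}{p}\,\frac{z^p}{N^p}\,d_p(z)+O(N^{-p-1}).
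\]
The formula for $p=2$ also holds with $d_N$ and $d$ in place of $d_{N2}$ and $d_2$.
\item[(iii)] If $k$ is discontinuous, then
\[
d_{Np}(z)-d_p(z)=c_p\,\frac{z^p}{N^{p-1}}\,d_p(z)+O(N^{-p}),
\]
where $c_p=0$ for odd $p$ and, for even $p$,
\[
c_p=\frac{(-1)^{p/2}}{\pi p(p-1)}\int_{-1}^1a(x)^p(1-x^2)^{(p-1)/2}\dd x .
\]
\end{itemize}
\end{cor}
\begin{proof}
Theorems~\ref{thm:G} and \ref{thm:jump} show that $v_{N2}\to1$ uniformly for bounded $z$. Since $\tr V_N=O(1)$, both $v_N$ and $1/v_N$ are bounded. So the first formula in (i) follows from Theorem~\ref{thm:factor}(i).

The functions $d_p$, $d_{Np}$ and $v_{Np}$ arise from $d$, $d_N$ and $v_N$ by deleting the terms of degree less than $p$ from the Taylor series of the logarithm at $0$. By Cauchy's estimates, these terms of $\log(d_N/v_N)$ and of $\log d$ differ by $O(\rho^{-N})$. This proves the second formula.

The same deletion, applied in Theorems~\ref{thm:G} and \ref{thm:jump} on a small fixed disc, gives
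\[
\log v_{Np}(N\zeta)=
\begin{cases}
-\zeta^p\tr(G^p)/p+O(\abs\zeta^{p+1}+\abs\zeta^p/N),&\nu=2,\\
Nc_p\zeta^p+O(N\abs\zeta^{p+1}+\abs\zeta^p),&\nu=1 .
\end{cases}
\]
Setting $\zeta=z/N$ and using (i) yields (ii) and (iii). For the last assertion of (ii), recall that $v_N=v_{N2}$ when $k$ is continuous.
\end{proof}

The zeros of $d_N$ are the numbers $-1/\lambda$, where $\lambda$ runs through the nonzero eigenvalues of $K_N$. On the scale $1/N$ the eigenvalues of $K$ may be closely spaced, so we detect the spurious eigenvalues by counting. Zeros are counted with multiplicity.

\begin{cor}\label{cor:spur}
Assume Hypothesis~\ref{hyp}, suppose that $k$ is continuous, and let $r>0$. There is a constant $C_1$ such that the following holds for large $N$. Let $\Gamma$ be a circle in $\abs z\le rN$ on which $\abs{g(z/N)}\ge C_1/N$, and whose distance from the zeros of $d$ is at least $1/N$. Then $d_N(z)$ and $d(z)g(z/N)$ have equally many zeros inside $\Gamma$.

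In particular, let $\mu\ne0$ be an eigenvalue of $G$ of algebraic multiplicity $m$. For large $N$ there is a disc with centre $N/\mu$ and radius $O(N^{1-1/m})$ in which $d_N$ has exactly $m$ more zeros than $d$. Thus $K_N$ has $m$ surplus eigenvalues at $-\mu/N+O(N^{-1-1/m})$.
\end{cor}
\begin{proof}
By \eqref{eq:sn}, $s_n(K)\le Cn^{-2}$. Since $\tr K=\tr S$, we have $d(z)=\prod(1+z\lambda_n)$, where $\lambda_n$ are the eigenvalues of $K$ in order of decreasing modulus. Weyl's inequality $\abs{\lambda_n}^n\le s_1(K)\cdots s_n(K)$ gives $\abs{\lambda_n}\le Cn^{-2}$.

Let $z\in\Gamma$. The factors with $\abs{z\lambda_n}\le\frac12$ have a product of modulus at least
\[
\exp\Bigl(-2\sum_n\min\bigl(\tfrac12,CNn^{-2}\bigr)\Bigr)\ge e^{-C\sqrt N}.
\]
There are $O(\sqrt N)$ other factors, and each has modulus $\abs{\lambda_n}\abs{z+1/\lambda_n}\ge1/(2rN^2)$. Hence $\abs{d(z)}\ge e^{-C\sqrt N\log N}$ on $\Gamma$. By \eqref{eq:main},
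\[
\abs{d_N(z)-d(z)g(z/N)}\le C\abs{d(z)}/N\qquad(z\in\Gamma).
\]
The first assertion follows from Rouch\'e's theorem if $C_1>C$.

For the second, take $r>1/\abs\mu$. The function $g$ has a zero of order $m$ at $1/\mu$. So if $C_2$ is large, the condition on $g$ holds on all circles with centre $N/\mu$ and radius between $C_2N^{1-1/m}$ and $2C_2N^{1-1/m}$. The $O(\sqrt N)$ zeros of $d$ in $\abs z\le rN+1$ exclude a set of radii of measure $O(N^{-1/2})$. Any remaining radius will do.
\end{proof}

\begin{cor}\label{cor:herm}
Assume Hypothesis~\ref{hyp}. Suppose that $k$ is continuous and Hermitian, and that $k_1\not\equiv k_2$. Then for every $z\ne0$ with $d(z)\ne0$,
\[
\lim_{N\to\infty}N^2\bigl(d_N(z)-d(z)\bigr)=-\frac{z^2d(z)}2\iint\abs{q(x,y)}^2\dd\omega(x)\dd\omega(y)\ne0 .
\]
If moreover $k\in C^1$, then $K_N$ has an eigenvalue $-(\mu+o(1))/N$ for some $\mu>0$, even when $K$ is positive semidefinite.
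\end{cor}
\begin{proof}
The identity $k_2(x,y)=\overline{k_1(y,x)}$ holds for $x<y$, and hence on the whole square by analyticity. So $q(y,x)=\overline{q(x,y)}$, and $G$ is a nonzero self-adjoint operator on $L^2(\omega)$. The limit follows from Corollary~\ref{cor:rates}(ii).

If $k\in C^1$, then $q(x,x)=\partial_xj(x,x)=0$, so $\tr G=0$. Therefore $G$ has a positive eigenvalue $\mu$, and Corollary~\ref{cor:spur} applies.
\end{proof}

\section{Examples}
The formulas in this section are consequences of Section~3 and involve no floating point computation. A kernel on another interval is transferred to $[-1,1]$ by an affine map and multiplied by the Jacobian. The measure $\omega$ has total mass $\frac12$, second moment $\frac18$ and fourth moment $\frac1{16}$.

\begin{exmp}
The first two examples of \cite{Ka} are the kernels
\[
\min(x,y)-xy\qquad\text{and}\qquad \tfrac1{12}-\tfrac12\abs{x-y}+\tfrac12(x-y)^2
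\]
on $[0,1]$. After the transfer, both have $q=-\frac14$. So $G$ has rank one, with eigenvalue $-\frac18$, and $g(\zeta)=(1+\zeta/8)e^{-\zeta/8}$. For both kernels and bounded $z$,
\[
\det(I-zK_N)=\det(I-zK)\Bigl(1-\frac{z^2}{128N^2}\Bigr)+O(N^{-3}).
\]
This proves the second order convergence of the NCC method reported in \cite{Ka}, and gives its constant. At each zero the error is exponentially small. The residual of each fixed eigenfunction is exponentially small too, by Lemma~\ref{lem:basic}(b). It therefore does not control the error away from the zeros.

By Corollary~\ref{cor:spur}, $K_N$ has a surplus eigenvalue $1/(8N)+O(N^{-2})$. The first kernel has the eigenvalues $(\pi n)^{-2}$. The spurious eigenvalue thus enters the ordered spectrum already near the index $\sqrt{8N}/\pi$.
\end{exmp}

\begin{exmp}
The third example of \cite{Ka} is $k(x,y)=\operatorname{sgn}(x-y)$ on $[-1,1]$, for which $d_2(z)=\cosh2z$. Here $a=2$ and $c_2=-1$. Hence, for bounded $z$,
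\[
d_{N2}(z)=\Bigl(1-\frac{z^2}N\Bigr)\cosh2z+O(N^{-2}).
\]
Since the two halves of the kernel are entire, $d_{N2}/v_{N2}$ converges to $\cosh2z$ faster than any exponential.
\end{exmp}

\begin{exmp}
Let $k(x,y)=\abs{x-y}^{2n+1}$ on $[-1,1]$, with $n\ge1$. This kernel is in $C^{2n,1}$. The plain Nystr\"om determinant with Gauss--Legendre nodes therefore has the error $O(N^{-2n-1})$, by \cite[Theorem~6.2]{B}. By Corollary~\ref{cor:herm}, the NCC determinant has order exactly two for every $n$, at each $z\neq0$ with $d(z)\ne0$. For $n=1$ we have $q=2(x-y)^2$ and $\tr G^2=\frac58$, so
\[
d_N(z)=d(z)\Bigl(1-\frac{5z^2}{16N^2}\Bigr)+O(N^{-3}).
\]
Corollary~\ref{cor:herm} also covers the positive definite Mat\'ern kernel $(1+\abs{x-y})e^{-\abs{x-y}}$. Its NCC matrix has an eigenvalue asymptotic to a negative multiple of $1/N$.
\end{exmp}

\begin{exmp}
The conclusion of \cite{Ka} doubts that the NCC method is effective on the real line, because $k_1$ and $k_2$ may be unbounded. Take $e^{-\abs{x-y}}$ on $[-\ell,\ell]$. After the transfer,
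\[
q(x,y)=-2\ell\,\frac{\sinh\ell(x-y)}{x-y},
\]
and so $\ell^{-1}\log\tr G^2\to4$ as $\ell\to\infty$. The coefficient of $N^{-2}$ in the relative error thus grows exponentially with the length of the interval, although the kernel itself is bounded by one.
\end{exmp}

\section{Conclusion}
For kernels whose two halves are analytic on the whole square, we have described the error of the NCC determinant away from its zeros. Up to an exponentially small term, the method computes the exact determinant times the determinant of the discretised Volterra part. This accounts for the interpolation effect noted in \cite{Ka}, and shows how to remove the algebraic error. For continuous kernels the extra factor is asymptotically $\Det2(I-zG/N)$ when $z=O(N)$. The operator $G$ determines both the error constants and the spurious eigenvalues of size $1/N$.

Our proofs assume exact arithmetic and Chebyshev nodes. They do not cover halves of finite smoothness, or halves that are analytic only on their own triangles. For discontinuous kernels, they describe the factor only in a disc $\abs z\le\delta N$.

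\end{document}
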